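\documentclass[12pt, reqno]{amsproc}

\usepackage[margin = 1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reconstruction from an average persistence landscape]{A short proof of reconstruction from an average persistence landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bubenik's reconstruction theorem asserts that connected and arithmetically independent persistence diagrams are determined by their average persistence landscape. We give a short proof, based on one identity and a parity check. The statement needs a correction: the definition of connectedness printed with it is weaker than the one used in its proof, and with the printed definition there is a counterexample with three bars. We prove the corrected statement under a weaker independence hypothesis, using only one weighted sum of the average landscape functions. We also determine exactly what can be recovered without the correction.
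\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The persistence landscape~\cite{B15} turns a persistence diagram into a sequence of real functions. A sample of diagrams $D_1,\ldots,D_n$ can then be summarized by its average landscape $\bar\lambda = (\bar\lambda_1,\bar\lambda_2,\ldots)$. One might expect averaging to erase the individual diagrams. Bubenik's reconstruction theorem~\cite[Theorem 5.11]{B20} says that they can be recovered, provided that they are connected and arithmetically independent.

The original proof classifies the critical points of the landscape functions, which means finding the places where one tent function overtakes another. It then passes to a bipartite graph on the endpoints of the bars. In this paper we work instead with the single function
\begin{equation} \label{eq:W}
  W = \bar\lambda_1 + 3\bar\lambda_2 + 5\bar\lambda_3 + \cdots .
\end{equation}
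The odd weights undo the sorting in the definition of the landscape: $nW$ is a plain sum of tent functions, one for each ordered pair of bars in a common diagram. By parity, no corner of these tents cancels (Lemma~\ref{lem:main}). The diagrams can be read directly from the corners (Theorem~\ref{thm:reconstruct}). Thus we need neither the classification nor the bipartite graph. We also no longer need different diagrams to have disjoint sets of critical points, only distinct endpoints.

The word ``connected'' requires care. In~\cite[Definition 5.6]{B20} two bars are adjacent if they intersect. The proof there uses connectedness of the bipartite graph, which joins two bars only if they intersect and are not nested. These conditions are identified in~\cite[Lemma 5.7]{B20}, but they differ, and \emph{with the first one the theorem is false} (Example~\ref{ex:counter}). We prove the theorem for all families satisfying the second. For the remaining families, including all those allowed by the printed hypotheses, we identify precisely the information that survives averaging (Theorem~\ref{thm:fibers}).

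\subsubsection*{Related work}

The closest work is~\cite[Section 5]{B20}, which contains the only earlier proof that we know. We keep two of its ideas: intervals are detected as arithmetic progressions of critical points, and a bar is the longest detected interval with a given left endpoint. The chain of short bars in Proposition~\ref{prop:dense} is also adapted from there. None of its results is used in our proofs.

Betthauser, Bubenik, and Edwards~\cite{BBE} describe the local extrema of each landscape function by M\"obius inversion. Weights on landscape functions appear in~\cite[Section 3]{B20}, where they define kernels. The unweighted sum of the landscape functions of a diagram is the sum of its tents. Up to normalization this is a silhouette~\cite{CFLRW}, and its integral is the diversity score of~\cite{BAMP}. After averaging, that sum no longer records which bars share a diagram. The elementary identity behind the weights in~\eqref{eq:W} is classical. It is a form of the expression of Gini's mean difference in terms of order statistics; see~\cite{DN}.

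\subsubsection*{Outline of the paper}

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:average} opens with the counterexample. The whole proof of the reconstruction theorem is in Sections~\ref{sec:sum} and~\ref{sec:reconstruct}, and it is followed by short discussions of kernels and density. Section~\ref{sec:fibers} removes the connectedness hypothesis.

\section{Background} \label{sec:background}

\subsection{Bars, diagrams, and overlaps}

A \emph{bar} is an open interval $(a,b)$ with $-\infty<a<b<\infty$. A \emph{persistence diagram} is a finite multiset of bars, and a \emph{family} is a list $D_1,\ldots,D_n$ of diagrams with $n \geq 1$. A diagram or family has \emph{distinct endpoints} if no number occurs twice among the endpoints of all of its bars.

Two bars \emph{cross} if they can be written $(a,b)$ and $(a',b')$ with $a<a'<b<b'$. Two bars with no common endpoint are disjoint, nested, or crossing.

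An \emph{overlap} of a family is a nonempty intersection $I \cap J$, where $I$ and $J$ are bars of the same diagram. We allow $I=J$, so every bar is an overlap. The \emph{triple} of an interval $(a,b)$ is $a,\frac{a+b}{2},b$. A \emph{progression} consists of three numbers $x<y<z$ with $x+z=2y$.

\subsection{Landscapes and their critical points}

The \emph{tent function} of an interval is
\[
  f_{(a,b)}(t) = \max\bigl(0,\min(t-a,b-t)\bigr),
\]
and $f_\emptyset=0$. Since $f_I(t)$ is the distance from $t$ to $\R \setminus I$, we have
\begin{equation} \label{eq:min}
  \min(f_I,f_J) = f_{I \cap J}.
\end{equation}
The \emph{persistence landscape} $\lambda(D)$ is the sequence of functions in which $\lambda_k(D)(t)$ is the $k$th largest of the numbers $f_I(t)$, $I \in D$, and is zero for $k>|D|$. The \emph{average landscape} of a family is given by $\bar\lambda_k = \frac1n \sum_{i} \lambda_k(D_i)$.

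All of these functions are continuous and piecewise linear. The \emph{jump} of such a function at $t$ is its right slope minus its left slope, and $t$ is a \emph{critical point} if the jump is nonzero. A tent has jumps $1,-2,1$ at the points of its triple and no other critical points. A critical point of a sequence of functions is a critical point of one of its members.

\subsection{Arithmetic independence}

We restate~\cite[Definition 5.9]{B20}. The interval triples and intersection triples of that paper are, together, our triples of overlaps.

\begin{definition} \label{def:ai}
A family is \emph{arithmetically independent} if
\begin{enumerate}
\item[(1)] each $D_i$ has distinct endpoints;
\item[(2)] no two of the landscapes $\lambda(D_i)$ share a critical point; and
\item[(3)] every progression of critical points of $\bar\lambda$ is the triple of an overlap.
\end{enumerate}
\end{definition}

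\section{Recovering the diagrams from their average landscape} \label{sec:average}

In this section we settle the meaning of connectedness and then prove the reconstruction theorem.

\subsection{Nested bars and connectedness}

We begin by showing that it is not enough for the intersection graph of each diagram to be connected.

\begin{example} \label{ex:counter}
Let $I=(0,26)$, $I'=(1,27)$, and $J=(4,6)$. Consider the two families
\[
  D_1=\{I,J\},\ D_2=\{I'\} \qquad\text{and}\qquad D_1'=\{I\},\ D_2'=\{I',J\}.
\]
In each of these four diagrams, any two bars intersect. Since $J \subset I \cap I'$, both families have
\[
  \bar\lambda_1=\tfrac12(f_I+f_{I'}), \qquad \bar\lambda_2=\tfrac12 f_J, \qquad \bar\lambda_k=0 \quad (k \geq 3).
\]
Both families are arithmetically independent. Indeed, the critical points of each diagram's landscape are the points in the triples of its bars. The triples $0,13,26$ and $1,14,27$ and $4,5,6$ are disjoint, which gives (1) and (2). These nine numbers are the critical points of $\bar\lambda$. Apart from the three pairs of endpoints of bars, the pairs among them of equal parity have averages in $\{2,3,7,9,10,15,16,20\}$. None of these is critical, which gives (3).
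\end{example}

So~\cite[Theorems 5.11 and 5.12]{B20} fail with the printed definition of connectedness. The appropriate notion is the following.

\begin{definition}
The \emph{blocks} of a diagram are the vertex sets of the connected components of the graph whose vertices are its bars and whose edges are its crossing pairs. A diagram is \emph{crossing-connected} if it is a single block. The blocks of a family are the blocks of its diagrams.
\end{definition}

This is exactly the hypothesis used in the original argument. The bipartite graph of~\cite[Definition 5.4]{B20} has an edge joining the two endpoints of each overlap. Contracting the edges that come from bars gives the graph above, so one is connected if and only if the other is.

\subsection{A weighted sum of the landscape functions} \label{sec:sum}

Recall that $W=\sum_{k \geq 1}(2k-1)\bar\lambda_k$. Only finitely many terms are nonzero.

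\begin{lemma} \label{lem:main}
Every family satisfies
\begin{equation} \label{eq:identity}
  nW = \sum_{i=1}^n \ \sum_{(I,J) \in D_i \times D_i} f_{I \cap J}.
\end{equation}
If the family has distinct endpoints, then the critical points of $W$ are exactly the endpoints and midpoints of the overlaps.
\end{lemma}

\begin{proof}
If $x_1 \geq \cdots \geq x_m$, then $\sum_{p,q}\min(x_p,x_q)=\sum_k (2k-1)x_k$, because $2k-1$ ordered pairs $(p,q)$ have $\max(p,q)=k$. Apply this to the values at $t$ of the tents of $D_i$, use~\eqref{eq:min}, and sum over $i$. This gives~\eqref{eq:identity}.

Now add up the jumps at $t$ in~\eqref{eq:identity}. Suppose that $t$ is an endpoint of an overlap, and hence of exactly one bar. The terms with $I \neq J$ come in equal pairs. Of the terms with $I=J$, one has jump $1$ and the others have even jump. So the total is odd, and $t$ is critical. At any other $t$, each term has jump $-2$ or $0$, according to whether or not $t$ is the midpoint of $I \cap J$. So such a $t$ is critical exactly when it is the midpoint of an overlap.
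\end{proof}

\subsection{The reconstruction theorem} \label{sec:reconstruct}

We need less than arithmetic independence.

\begin{definition}
A family is \emph{weakly independent} if it has distinct endpoints and every progression of critical points of $W$ is the triple of an overlap.
\end{definition}

An arithmetically independent family is weakly independent. Indeed, a critical point of $W$ is a critical point of $\bar\lambda$, so (3) gives the condition on progressions. The same observation and Lemma~\ref{lem:main}, applied to $D_i$ alone, show that the endpoints of $D_i$ are critical points of $\lambda(D_i)$. So by (1) and (2) the family has distinct endpoints.

\begin{theorem} \label{thm:reconstruct}
The blocks of a weakly independent family can be reconstructed from the set of critical points of $W$. In particular, if $D_1,\ldots,D_n$ are crossing-connected and arithmetically independent, then $\{D_1,\ldots,D_n\}$ can be reconstructed from $\bar\lambda$.
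\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main} and weak independence, an interval is an overlap if and only if its triple consists of critical points of $W$. This recovers the overlaps.

Each overlap is contained in a bar with the same left endpoint, and there is only one bar with that left endpoint. So keeping the longest overlap at each left endpoint recovers the bars.

If two bars $I$ and $J$ cross, then $I \cap J$ has one endpoint from each. Both endpoints of an overlap come from a single diagram, and no two diagrams share an endpoint. So $I$ and $J$ lie in the same diagram if and only if $I \cap J$ is an overlap. This recovers the crossing pairs within diagrams, and hence the blocks.
\end{proof}

\begin{remark} \label{rem:n}
The reconstruction does not require $n$ to be known. In fact $W$ determines $n$ whenever the family has a bar. Just to the right of the smallest endpoint only one term of~\eqref{eq:identity} is nonzero, so the first nonzero slope of $W$ is $1/n$. Hence the last assertion of the theorem also holds if empty diagrams are counted as connected: their number is $n$ minus the number of blocks, and $W=0$ exactly when all the diagrams are empty.
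\end{remark}

\subsection{The landscape kernel and empirical measures}

The landscape kernel is $K(D,D')=\langle\lambda(D),\lambda(D')\rangle$, with the inner product of $L^2(\N \times \R)$. Its mean embedding sends the empirical measure $\frac1n\sum_i\delta_{D_i}$ to the function $\frac1n\sum_i K(\cdot,D_i)$. The kernel is \emph{characteristic} on a set of measures if this map is injective there.

\begin{corollary}
The landscape kernel is characteristic on the empirical measures of weakly independent families of crossing-connected diagrams.
\end{corollary}

\begin{proof}
If two such measures have the same embedding, then the difference $\bar\lambda-\bar\lambda'$ of their average landscapes is orthogonal to every landscape, and hence to itself. By continuity, $\bar\lambda=\bar\lambda'$ everywhere. Now apply Theorem~\ref{thm:reconstruct}.
\end{proof}

\subsection{Density of the hypotheses}

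The corrected hypotheses still hold for a dense set of families.

\begin{proposition} \label{prop:dense}
For any family $D_1,\ldots,D_n$ and any $\eps>0$, there is a weakly independent family of crossing-connected diagrams $D_1',\ldots,D_n'$ with each $D_i'$ within bottleneck distance $\eps$ of $D_i$.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $3\delta$ less than $\eps$ and less than the length of every bar. Add to each $D_i$ the bars $(2j\delta,(2j+3)\delta)$ for integers $|j| \leq N$, where $N$ is large enough that they cover all the old endpoints. This moves $D_i$ by less than $\eps/2$. Consecutive new bars cross, and each old bar crosses any new bar containing its left endpoint. So the diagrams are now crossing-connected. Move the endpoints by less than $\eps/2$, preserving these crossings, so that they become linearly independent over $\Q$.

Let $x<y<z$ be a progression of critical points of the resulting $W$. By Lemma~\ref{lem:main}, each of them is an endpoint or the average of two endpoints, and $y$ lies in the triple of an overlap $(p,q)$. Compare coefficients in $x+z=2y$. Since these are nonnegative, no endpoint other than $p$ and $q$ occurs in $x$ or $z$. Thus $x,y,z$ is the triple of $(p,q)$.
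\end{proof}

\section{Average landscapes without a connectedness hypothesis} \label{sec:fibers}

In this section we show that, beyond $n$ and the blocks, the average landscape of a weakly independent family records exactly one integer for each block.

\begin{definition}
The \emph{depth} $d(B)$ of a block $B$ of a diagram $D$ is the number of bars of $D \setminus B$ that contain every bar of $B$.
\end{definition}

\begin{lemma} \label{lem:depth}
Let $D$ have distinct endpoints, let $B$ be a block of $D$, and let $I \in B$. Then exactly $d(B)$ bars of $D \setminus B$ contain $I$.
\end{lemma}

\begin{proof}
Suppose that $J \in D \setminus B$ contains $I$, and that $I' \in B$ crosses $I$. Then $J$ meets $I'$. It does not cross $I'$ because $J \notin B$, and it is not contained in $I'$ because $I$ is not. So $J$ contains $I'$. Continuing along crossings, we see that $J$ contains every bar of $B$.
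\end{proof}

\begin{theorem} \label{thm:fibers}
For two weakly independent families, each with at least one bar, the following are equivalent.
\begin{enumerate}
\item[(a)] They have the same average landscape.
\item[(b)] They have the same function $W$.
\item[(c)] They have the same number of diagrams, and the same blocks with the same depths.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definition of $W$, (a) implies (b).

Assume (b). By Theorem~\ref{thm:reconstruct} and Remark~\ref{rem:n}, the families have the same blocks and the same $n$. For a bar $I$, let $e(I)$ be the number of other bars of its diagram that contain it. Separating the equal, nested, and crossing pairs in~\eqref{eq:identity} gives
\[
  nW=\sum_I \bigl(1+2e(I)\bigr)f_I + 2\sum_{\{I,J\}} f_{I \cap J},
\]
where the last sum is over the crossing pairs within blocks. That sum is the same for both families. The tents $f_I$ are linearly independent: in a nontrivial combination, the first left endpoint with a nonzero coefficient has nonzero jump. So $e(I)$ is the same for both families. By Lemma~\ref{lem:depth}, for $I \in B$ the depth $d(B)$ is $e(I)$ minus the number of other bars of $B$ containing $I$. This proves (c).

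To see that (c) implies (a), it suffices to show that each diagram $D$ with distinct endpoints satisfies
\begin{equation} \label{eq:blocks}
  \lambda_k(D)=\sum_{B \text{ a block of } D}\lambda_{k-d(B)}(B),
\end{equation}
where $\lambda_j=0$ for $j \leq 0$. Fix $t$ and list the bars of $D$ containing $t$ in decreasing order of $f_I(t)$, breaking ties arbitrarily. Two listed bars from different blocks are nested, and the outer one comes first. So by Lemma~\ref{lem:depth}, each listed bar of $B$ is preceded by exactly $d(B)$ bars from outside $B$. That is, the $j$th listed bar of $B$ has position $d(B)+j$ in the whole list. Therefore the term of~\eqref{eq:blocks} indexed by $B$ has value $\lambda_k(D)(t)$ at $t$ if the list has a $k$th bar and that bar belongs to $B$. Otherwise its value is zero. This proves~\eqref{eq:blocks}.
\end{proof}

Theorem~\ref{thm:fibers} applies in particular under the printed hypotheses of~\cite[Theorem 5.11]{B20}. The only ambiguity they leave is a redistribution of blocks among the diagrams that preserves all depths. In Example~\ref{ex:counter}, the block $\{J\}$ of depth $1$ moves from one diagram to the other.

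\end{document}
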